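# ALMOST EVERYWHERE QUADRATIC CONVERGENCE OF THE GAUSS–NEWTON METHOD WITH CONSTANT CUBIC REGULARIZATION NEAR CORANK-ONE SOLUTIONS OF REDUCED HOLOMORPHIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Newton-type methods are often attracted to solutions at which the Lipschitzian error bound fails, and they then lose superlinear convergence. We show that a constant cubic regularization removes this attraction for a class of equations whose singularities may be nonisolated and of arbitrarily high order. The class consists of unconstrained holomorphic systems whose derivative has corank at most one at the reference solution. For such a system, the full-step Gauss–Newton method with any constant cubic regularization parameter converges quadratically from almost every nearby starting point if and only if the error bound holds on a dense subset of the nearby solutions. For a single nontrivial equation, this just means that the function has no repeated factor. For square-free homogeneous polynomials, the conclusion is global. Examples show that it fails over the real numbers, and also when the parameter is proportional to the residual or is zero.

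**Key words:** nonlinear equation; Gauss–Newton method; cubic regularization; error bound; critical solution; holomorphic mapping; quadratic convergence.

**AMS subject classifications.** 65H10, 49M15, 32S25.

## 1 Introduction

Consider the equation

$$\Phi(u)=0, \tag{1.1}$$

where Φ is a smooth mapping between finite-dimensional spaces, and let $U$ be its solution set. The Gauss–Newton method with cubic regularization, studied by Izmailov and Solodov [1], replaces an iterate $u$ by $u+v$, where $v$ solves

$$\text{minimize}\quad \frac12\|\Phi(u)+\Phi'(u)v\|^2+\frac13\sigma(u)\|v\|^3 . \tag{1.2}$$

A solution $\bar u$ is called *noncritical* if the error bound

$$\operatorname{dist}(u,U)=O(\|\Phi(u)\|)\quad\text{as } u\to\bar u \tag{1.3}$$

holds, and *critical* otherwise. Near a noncritical solution, the method converges quadratically for every constant $\sigma>0$ [1, Theorem 2.2]. Condition (1.3) plays the same role for the Levenberg–Marquardt method [2, 3].

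Near critical solutions, the typical results describe attraction. Under 2-regularity, Newton's method and its stabilized versions converge linearly to the critical solution from an open set of starting points. This can happen even when all the other nearby solutions are noncritical [4, 5]. For square systems, [1, Theorem 4.2] proves such a result for (1.2) with $\sigma(u)=\chi\|\Phi(u)\|^\theta$, $\theta\ge1$. Other superlinear convergence theorems for nonisolated solutions also need regularity at the reference solution, such as a Hölderian error bound of order greater than 1/2 [6], or semiregularity [7]. Arguments based on the Łojasiewicz inequality [8, 9] give convergence without regularity, but do not tell whether the limit is noncritical.

An underdetermined system usually has a continuum of solutions, of which only a thin subset is critical. One would like this generic validity of (1.3) to suffice for fast convergence. We prove that it does when σ is constant, $\Phi:\mathbb C^p\to\mathbb C^q$ is holomorphic, and $\operatorname{rank}\Phi'(\bar u)\ge q-1$. Under these assumptions, Theorem 5.1 states that *the method converges quadratically from almost every point near $\bar u$ if and only if noncritical solutions are dense in $U$ near $\bar u$*. We call the equation *reduced* at $\bar u$ when this density holds.

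No condition is placed on second or higher derivatives, and critical solutions need not be isolated. In particular, every singularity of a complex hypersurface is covered. The choice of σ matters: Example 5.1 shows that the theorem fails for the rules with $\theta\ge1$ above, and for the unregularized method. Example 5.2 shows that it fails for real equations. We do not treat constraints or limits of corank two or more, and we do not bound the number of iterations before the quadratic phase.

The mechanism is conservation of volume. For a holomorphic function $f$, the gradient field of $\log|f|$ is divergence-free off the zero set, so its flow cannot carry positive volume into a thin part of that set. This idea is familiar from gradient-Hamiltonian flows in symplectic geometry; see [10]. A discrete step, however, loses volume at second order, and along some trajectories the losses are not summable. We show that such trajectories form a null set, because large losses require a long stay in a region with an expanding direction. This part is related to saddle-point avoidance [11], and especially to the two-trajectory argument in [12]. Those results do not apply directly, since here the limit is a global minimizer of $\|\Phi\|^2$ and the expansion rates tend to zero.

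Section 2 establishes convergence of the iterates. Section 3 reduces the sequences with a singular limit to an iteration governed by one holomorphic function. Section 4 contains the volume estimates, and Section 5 the main theorem and the examples.

We use the following notation. Complex spaces carry the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$, where the asterisk denotes the adjoint, and $D$ denotes the real derivative. By $B(u,r)$ we mean the closed ball, and by $|G|$ the Lebesgue measure of a set $G$. A solution is *singular* if Φ′ is not surjective there. The letters $c$ and $C$ stand for positive constants that may change from line to line. We work in a small open ball $V$ around $\bar u$, and $o(1)$ is a quantity that becomes uniformly small as $V$ shrinks. We write $a\sim b$ for $a=(1+o(1))b$, and $a\asymp b$ for $cb\le a\le Cb$.

## 2 Local convergence without the error bound

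In this section, Φ is real analytic near a solution $\bar u$. Except in Example 5.1, σ is a positive constant. Replacing Φ by $\Phi/\sqrt\sigma$, we take $\sigma=1$. For the solution $v=v(u)$ of (1.2), put

$$T(u)=u+v,\qquad J=\Phi'(u),\qquad w=\Phi(u)+Jv,\qquad \lambda=\|v\| .$$

A superscript $+$ indicates evaluation at $T(u)$, and a subscript $k$ evaluation at $u^k=T^k(u^0)$. The step is continuous in $u$, vanishes on $U$, and is characterized by

$$J^*w+\lambda v=0. \tag{2.1}$$

We need the Łojasiewicz inequality in the following form [13, Theorem 3.1].

**Theorem 2.1** *If $M$ is continuously differentiable and subanalytic near $\bar u$, and $M(\bar u)=0$, then $|M|^{1-\alpha}\le C\|\nabla M\|$ near $\bar u$ for some $\alpha\in(0,1/2]$.*

The exponent can always be decreased, so we use the same α in each application. The next proof adapts the value function technique of [8, 9].

**Proposition 2.1** *Near $\bar u$,*

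$$\|w\|\le C\lambda^{1+\alpha},\qquad \|\Phi(u)\|\le C\lambda . \tag{2.2}$$

*If $V$ is small enough, every sequence of iterates contained in $V$ has nonincreasing residuals, satisfies $\sum_k\lambda_k\le C\|\Phi(u^0)\|^{2\alpha}$, and converges to a solution. All sequences starting close enough to $\bar u$ are contained in $V$.*

*Proof.* The optimal value $M(u)=\|w\|^2/2+\lambda^3/3$ of (1.2) is subanalytic. Since the minimizer is unique, $M$ is continuously differentiable, and by (2.1),

$$\langle\nabla M(u),z\rangle=-\lambda\langle v,z\rangle+\langle w,\Phi''(u)[v,z]\rangle .$$

Theorem 2.1 gives $M^{1-\alpha}\le C(\lambda^2+\lambda\sqrt M)\le C(\lambda^2+M)$. Hence $M^{1-\alpha}\le C\lambda^2$ near $\bar u$, which implies (2.2).

Since $\|\Phi^+\|\le\|w\|+C\lambda^2$, we obtain

$$M^+\le\tfrac12\|\Phi^+\|^2\le\tfrac12\|w\|^2+o(\lambda^3)\le M-\tfrac14\lambda^3\le M-cM^{1-\alpha}\lambda .$$

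As $M\le\|\Phi\|^2/2$, the residual does not increase. By concavity, $\lambda\le C(M^\alpha-(M^+)^\alpha)$. Summation gives the bound on the length, and hence the last assertion. The limit is a solution by (2.2). ∎

Let $\mu(u)=\min_{\|y\|=1}\|J^*y\|$. This function is Lipschitz continuous, and a solution is singular exactly when μ vanishes there.

**Lemma 2.1** *If a sequence of iterates in $V$ converges to a singular solution, then $\mu_k^2\le C\|\Phi_k\|$ for all $k$.*

*Proof.* By (2.1), $\lambda^2\ge\mu\|w\|$ and $v\in\operatorname{im}J^*$, so $\|Jv\|\ge\mu\lambda$. Therefore

$$\|\Phi\|^2=\|w\|^2+2\lambda^3+\|Jv\|^2\ge(\|w\|+\mu\lambda)^2,\qquad \|\Phi^+\|\le\|\Phi\|-\mu\lambda+C\lambda^2 .$$

Suppose that $\|\Phi_k\|<\varepsilon\mu_k^2$ for a small constant ε. As long as $\mu_j\ge\mu_k/2$ for $j\ge k$, we have $\lambda_j\le2\varepsilon\mu_k$, and hence $\|\Phi_j\|-\|\Phi_{j+1}\|\ge\mu_k\lambda_j/4$. These steps have total length at most $4\varepsilon\mu_k$. Thus the inequality $\mu_j\ge\mu_k/2$ persists for all $j\ge k$, and the limit is not singular. ∎

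**Lemma 2.2** *The mapping $T$ is Lipschitz continuous near $\bar u$. On $V\setminus U$ it is real analytic, and with $\hat v=v/\lambda$,*

$$\big(J^*J+\lambda I+\lambda\langle\hat v,\cdot\rangle\hat v\big)DT(u)z=\lambda\big(z+\langle\hat v,z\rangle\hat v-J^*\Phi''(u)[\hat v,z]\big)-(\Phi''(u)[z])^*w . \tag{2.3}$$

*Proof.* Off $U$ we have $v\ne0$ by (2.2). The implicit function theorem then applies to (2.1), and differentiation gives (2.3). The operator multiplying $DT(u)z$ is symmetric and at least $\lambda I$, so (2.2) shows that $DT$ is bounded. Finally, a segment either lies in $U$, where $T$ is the identity, or meets $U$ in finitely many points. ∎

## 3 Sequences converging to singular solutions of corank one

In this section and the next, $\Phi:\mathbb C^p\to\mathbb C^q$ is holomorphic near the solution $\bar u=0$, and $\operatorname{rank}\Phi'(0)=q-1$. Put $d=p-q+1$. Unitary changes of coordinates do not affect the method, so we may assume that

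$$u=(x,y)\in\mathbb C^d\times\mathbb C^{q-1},\quad \ker\Phi'(0)=\mathbb C^d\times\{0\},\quad \Phi=(\Phi_1,\Phi_2),\quad \Phi_2'(0)=0,$$

with $\Phi_2$ scalar. We identify $\mathbb C^d$ with this kernel. Solve $\Phi_1(x,y)=0$ for $y=y(x)$, and let

$$f(x)=\Phi_2(x,y(x))$$

be the Lyapunov–Schmidt reduction of Φ. *In both sections we assume that $f\not\equiv0$.* Since $(x,\Phi_1)$ are holomorphic coordinates, there is a holomorphic row vector ℓ, with $\ell(0)=(0,1)$, such that

$$f(x)=\ell(u)\Phi(u). \tag{3.1}$$

The smallest eigenvalue $\mu^2$ of $JJ^*$ is simple near 0. Choose a real analytic unitary matrix $(E(u),e(u))$, equal to $I$ at 0, whose last column $e$ is a corresponding eigenvector. Write

$$\Phi=E\zeta+be,\qquad \zeta\in\mathbb C^{q-1},\quad b\in\mathbb C .$$

Then $(x,\zeta)$ are real analytic coordinates near 0. If $q=1$, then ζ is absent and $f=\Phi$.

The symbols $\mathcal O(\cdot)$ and $\mathcal O(\cdot,\cdot)$ will denote real-linear and real-bilinear expressions with smooth coefficients. In (3.2) and (3.3) the coefficients depend on $(u,v,\lambda)$, and in (3.5) on $u$ only. Off $U$, (2.1) gives $v=-J^*(JJ^*+\lambda I)^{-1}\Phi$. Hence

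$$v=-\frac{b\,J^*e}{\mu^2+\lambda}+\mathcal O(\zeta). \tag{3.2}$$

Taylor expansion of $\zeta=E^*\Phi$ and $b=e^*\Phi$, together with (2.2), yields

$$\zeta^+=\lambda\,\mathcal O(\zeta)+\mathcal O(v,\Phi)+\mathcal O(v,v),\qquad b^+=\frac{\lambda b}{\mu^2+\lambda}+O(\lambda^2). \tag{3.3}$$

The quantities $\lambda,\zeta,v,\Phi$ are all $O(\lambda)$ and Lipschitz continuous. Marking the quantities at a second point by a tilde, we therefore have

$$\|\zeta^+\|\le C\lambda^2,\qquad \|\zeta^+-\tilde\zeta^+\|\le C(\lambda+\tilde\lambda)\|u-\tilde u\| . \tag{3.4}$$

Let $S(u)$ be the orthogonal projector onto $\ker E^*J$. It satisfies $SJ^*=J^*ee^*$ and maps $\mathbb C^d$ isomorphically onto its range. Put $a=1/(\ell e)$. From (3.1), and from the adjoint of its derivative multiplied by $S$, we get

$$b=af+\mathcal O(\zeta),\qquad J^*e=\bar a\,S\big(f'(x)^*+\mathcal O(\Phi)\big), \tag{3.5}$$

where the last remainder can be taken in $\mathbb C^d$. In particular, a solution is singular exactly when $f'(x)=0$.

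Let $Y(x)$ be the value of $bJ^*e$ at the point with coordinates $(x,\zeta)=(x,0)$. At that point $\Phi=afe$, so

$$Y(x)=f(x)B(x)g(x),\qquad g(x)=f'(x)^*+\mathcal O(f(x))\in\mathbb C^d . \tag{3.6}$$

Here $g$ and $B$ are smooth, each $B(x):\mathbb C^d\to\mathbb C^p$ is complex-linear, and $B(0)$ is the inclusion.

**Lemma 3.1** *The function $\det DT$ does not vanish identically on $V\setminus U$. Consequently, the preimage in $V$ of a null set under $T$ is null.*

*Proof.* Choose $\hat x$ such that $t\mapsto f(t\hat x)$ has a finite order of vanishing $j_0$ at $t=0$. The order $j_1$ of $f'(t\hat x)$ is smaller. Let $u$ tend to 0 with $\zeta=0$, $x=t\hat x$ and $\arg t=\varphi$ fixed. By (3.2) and (3.6), $\hat v\to\omega\xi$, where $\omega=\exp(i(j_0-j_1)\varphi)$ and $\xi\in\mathbb C^d$ is a fixed unit vector. By (2.2), the right-hand side of (2.3), divided by λ, tends to

$$z+\langle\omega\xi,z\rangle\omega\xi-\omega\mathcal Lz,\qquad \mathcal L=\Phi'(0)^*\Phi''(0)[\xi,\cdot].$$

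The operator $\mathcal L$ is complex-linear, and its range is orthogonal to $\mathbb C^d$. If the displayed vector is zero, projection onto $\mathbb C^d$ shows that $z\perp\mathbb C^d$, and then $z=\omega\mathcal Lz$. For all but finitely many ω this forces $z=0$. Hence $DT$ is invertible somewhere.

The complement $V\setminus U$ of a proper complex analytic set is connected. By analyticity, $T$ is thus a local diffeomorphism outside a null set. ∎

For $f(x)\neq0$, introduce the following functions of $x$:

$$\rho=|f|,\quad s=\|f'\|,\quad \kappa=\|f''\|,\quad h=\sqrt{\rho s},\quad \eta=\sqrt{\rho/s},\quad \delta=\sqrt{s^3/\rho}.$$

Theorem 2.1, applied to $|f|^2$, shows that $s>0$ and $\eta\le C\rho^\alpha$. For a constant $C_0$ fixed in the next lemma, define the *slow region*

$$\mathcal S=\{u\in V\mid \rho>0,\ \ s^2\le C_0\rho,\ \ \|\zeta\|\le C_0h^2\}.$$

We shall see that in this region $h$ is asymptotically the step length, and δ is the relative decrease of ρ. The following relations on $\mathcal S$ will be used constantly:

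$$\rho=\eta h,\qquad h=\eta s,\qquad s=\eta\delta,\qquad \delta\le C_0\eta,\qquad \eta\le C\rho^\alpha . \tag{3.7}$$

Let $\mathcal A$ be the Borel set of points $u^0$ such that $u^k\in\mathcal S$ for all $k\ge0$.

**Lemma 3.2** *There is $C_0$ such that, for all small $V$ and all $u^0$ outside a null set, the following holds. If $\{u^k\}\subset V$ converges to a singular solution, then $u^k\in\mathcal A$ for some $k$.*

*Proof.* By Lemma 3.1, we may discard the sequences that reach $U$ in finitely many steps.

Suppose first that $\|\zeta\|\le\lambda^{3/2}$ at some iterate. We have $|b|\le\|w\|+\mu\lambda$. By Lemma 2.1 and (2.2), it follows that $\mu^2\le C(\lambda^{1+\alpha}+\mu\lambda)$. Hence $\mu^2=o(\lambda)$ and $|b|=o(\lambda)$. Now (3.2) gives $\lambda^2\sim|b|\mu$, so that $\lambda=o(\mu)$ and $\lambda^2=o(|b|)$.

Consequently $\mu^+\sim\mu$, and (3.3) gives $|b^+|\sim|b|$ and $\|\zeta^+\|\le C\lambda^2$. Taking norms in (3.2) at the next iterate, we find that $\lambda^+\sim\lambda$. The assumed inequality therefore persists, and at all later iterates $\|\zeta\|\le C|b|\mu$. At these iterates, (3.5) gives $\rho\sim|b|\sim\|\Phi\|$ and $s\sim\mu$. By Lemma 2.1, they belong to $\mathcal S$ for a constant $C_0$ independent of $V$.

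It remains to consider the set $\mathcal F$ of starting points of those sequences for which $\|\zeta_k\|>\lambda_k^{3/2}$ for all $k$. By (3.4), $\lambda_{k+1}\le C\lambda_k^{4/3}$. Thus each $u\in\mathcal F$ is within distance $2\lambda$ of its limit. At that singular solution, $J^*e$, $b$ and $Db$ vanish. Hence the first term in (3.2) is $O(\lambda^2)$ on a ball $B(u,c\lambda)$, with Lipschitz constant $O(\lambda)$.

Take $u,\tilde u\in\mathcal F$. Using the Lipschitz bound if one point lies in the ball around the other, and the size bound otherwise, we obtain

$$\|(x^+-\tilde x^+)-(x-\tilde x)\|\le C\|\zeta-\tilde\zeta\|+C(\lambda+\tilde\lambda)\|u-\tilde u\| .$$

Suppose that $\zeta_0=\tilde\zeta_0$. Since $\sum_k(\lambda_k+\tilde\lambda_k)=o(1)$, this inequality and (3.4) give by induction

$$\|(x_k-\tilde x_k)-(x_0-\tilde x_0)\|\le\tfrac12\|x_0-\tilde x_0\|,\qquad \|\zeta_k-\tilde\zeta_k\|\le\|x_0-\tilde x_0\| .$$

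Passing to the limit, we see that each slice $\mathcal F\cap\{\zeta=\text{const}\}$ is a Lipschitz image of a subset of the null set $f^{-1}(0)\subset\mathbb C^d$. By Fubini's theorem, $\mathcal F$ is null. ∎

Let $A(x)$ be $B(x)$ followed by the projection onto $\mathbb C^d$, so that $A(0)=I$. In the slow region, the variable $x$ approximately follows the iteration

$$T_0(x)=x-\frac{f(x)}{\sqrt{|f(x)|}}\,\Theta(x,g(x)),\qquad \Theta(x,g)=\frac{A(x)g}{\sqrt{\|B(x)g\|}} . \tag{3.8}$$

Call two distinct points *transversal* if $\|\zeta-\tilde\zeta\|\le(s+\tilde s)\|x-\tilde x\|$. Transversal points have different $x$-coordinates.

**Lemma 3.3** *Let $u,\tilde u\in\mathcal S$, and put $z=x-\tilde x$.*

*(i) We have $x^+=T_0(x)+O(s^2)$, $\|x^+-x\|\sim h$, and $f(x^+)=f(x)(1-\delta+o(\delta))$.*

*(ii) If $u$ and $\tilde u$ are transversal, then so are their images under $T$, and*

$$z^+=T_0(x)-T_0(\tilde x)+O((s+\tilde s)\|z\|)=z+o(\|z\|). \tag{3.9}$$

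*(iii) If $\|z\|\ge h/10$, then $u$ and $\tilde u$ are transversal.*

*Proof.* Keep ζ fixed and let the first coordinate vary in $B(x,cs)$. For small $c$, we have $|f|\asymp\rho$ and $\|f'\|\asymp s$ on this ball. Hence $\|Y\|\asymp h^2$, $\|DY\|\le C\rho$, and $\mu=O(s)$. Since $\|\zeta\|\le C_0\rho s$, the difference $Y-bJ^*e$ is $O(\rho s^2)$, and its derivative is $O(\rho s)$. Equation (3.2) now gives $\lambda\asymp h$, and can be rewritten as

$$\|v\|v=-Y+\mathcal R,\qquad \mathcal R=(Y-bJ^*e)-\mu^2v+(\mu^2+\lambda)\mathcal O(\zeta).$$

By (3.7) and Lemma 2.2,

$$\|\mathcal R\|\le Chs^2=o(h^2),\qquad \|D\mathcal R\|\le C(hs+s^2\|Dv\|).$$

The inverse of $v\mapsto\|v\|v$ has first and second derivatives $O(h^{-1})$ and $O(h^{-3})$ at vectors of norm comparable to $h^2$. It follows that $\|Dv\|\le C(\eta+\delta\|Dv\|)$. Hence $\|Dv\|\le C\eta$ and $\|D\mathcal R\|\le Chs$. Consequently, on the ball,

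$$v+Y/\sqrt{\|Y\|}=O(s^2),\qquad D\big(v+Y/\sqrt{\|Y\|}\big)=O(s). \tag{3.10}$$

This gives the first assertion of (i). It also gives $x^+-x=-f f'^*/h+o(h)$, from which the other two follow by Taylor's formula.

For (ii), assume that $\tilde s\le s$. If $\|z\|\le cs$, use the derivative bounds above at fixed ζ. Changing ζ to $\tilde\zeta$ then adds $O(s\|z\|)$, by Lemma 2.2 and transversality. If $\|z\|>cs$, use (i) and $h+\tilde h=o(\|z\|)$. This proves (3.9). By (3.4), $\|\zeta^+-\tilde\zeta^+\|\le C(h+\tilde h)\|z\|$. Since $h=o(s)$ and $s^+\sim s$, and likewise at $\tilde u$, the images are transversal.

In (iii), either $\|z\|\ge c\tilde s$ or $\tilde h\asymp h$. In both cases $h+\tilde h\le C\|z\|$. Therefore $\|\zeta-\tilde\zeta\|\le C_0(h^2+\tilde h^2)=o(s+\tilde s)\|z\|$. ∎

Along a sequence starting in $\mathcal A$, the values $\rho_k$ decrease to zero, with $\log(\rho_k/\rho_{k+1})\sim\delta_k$. By (3.7),

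$$\sum_k\rho_k\le\sum_k h_k\le\sum_k s_k\le C\sum_k\rho_k^\alpha\delta_k\le C\rho_0^\alpha\le1 . \tag{3.11}$$

## 4 Volume estimates

A *sheet* is a Borel subset $G$ of $\mathcal A$ in which any two distinct points are transversal. Each slice $\mathcal A\cap\{\zeta=\text{const}\}$ is a sheet. We identify a sheet with its projection onto $\mathbb C^d$, and measure it there.

By Lemma 3.3, $T$ maps a sheet onto a sheet in a bi-Lipschitz way. By (3.9), its approximate derivative in the variable $x$ equals $DT_0(x)+O(s)$ almost everywhere. We can therefore use the area formula. Write $\mathcal J_k(x_0)$ for the Jacobian determinant of $x_0\mapsto x_k$, and put

$$\tau(x)=|f(x)|^{3/2}\|B(x)g(x)\|^{-1/2}\sim\eta\rho,\qquad L_k=\sum_{j<k}\eta_j^2\kappa_j^2 .$$

The next lemma says that the measure $dx/\tau$ is preserved, apart from a loss controlled by $L_k$.

**Lemma 4.1** *Almost everywhere on a sheet, for all $k$,*

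$$\mathcal J_k\ge c\,\frac{\tau_k}{\tau_0}\exp(-CL_k). \tag{4.1}$$

*Proof.* Write $T_0(x)=x-\tau X$, where $X=Ag/\bar f$. The principal part of $g/\bar f$ is $(f'/f)^*$, whose derivative is antilinear. Its composition with the complex-linear operator $A$ is antilinear too, and so has real trace zero. The other terms of $DX$ are $O(s/\rho)$. Hence

$$\tau\operatorname{tr}DX=O(h),\qquad \tau\|DX\|\le C(\eta\kappa+\delta).$$

On the segment from $x$ to $x^+$, direct differentiation gives

$$\|\nabla\log\tau\|\le C\Big(\frac s\rho+\frac{\kappa+s}s\Big),\qquad \|\nabla^2\log\tau\|\le C\Big(\frac{s^2}{\rho^2}+\frac1\rho+\frac{(\kappa+s)^2}{s^2}+\frac1s\Big).$$

In particular, $\|DT_0-I\|\le C(\eta\kappa+\delta)$. Since $\delta^2\le C_0s$, we obtain

$$\log\det(DT_0+O(s))=\langle\nabla\log\tau,\,T_0(x)-x\rangle+O(\eta^2\kappa^2+s).$$

By Lemma 3.3(i), the same bounds, and Taylor's formula, the right-hand side equals $\log(\tau^+/\tau)+O(\eta^2\kappa^2+s)$. Sum over the steps and use (3.11). ∎

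The sums $L_k$ can be unbounded. To control them, we show that few sequences can stay long in a region where $f''$ is nearly constant.

**Lemma 4.2** *There are constants $\varepsilon,c,C>0$ with the following property. Let $G$ be a sheet, $\hat x\in G$, and $\hat\kappa=\kappa(\hat x)>0$. Suppose that, for some integer $l$ and some $N\ge0$, every sequence starting in $G$ satisfies*

$$\|x_j-\hat x\|\le\varepsilon\hat\kappa,\quad |f(x_j)-f(\hat x)|\le\varepsilon|f(\hat x)|\quad(0\le j\le l),\qquad \hat\kappa\sum_{j<l}\eta_j\ge N . \tag{4.2}$$

*Then $|G|\le C\exp(-cN)$.*

*Proof.* The constants in this proof do not depend on ε, which is taken small. Define

$$Hz=\frac{f(\hat x)}{|f(\hat x)|}\,\overline{f''(\hat x)z},$$

regarding $f''$ as a complex symmetric matrix. This operator is symmetric over the reals, has norm $\hat\kappa$, and satisfies $H(iz)=-iHz$. Hence $-\hat\kappa$ is one of its eigenvalues.

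Put $\gamma=10^{-4}$. There is $\Lambda\in[\gamma^{2d}\hat\kappa,\hat\kappa]$ such that no eigenvalue has modulus in $(\gamma\Lambda,\Lambda)$. Obtain $H_0$ from $H$ by replacing the eigenvalues of modulus less than Λ by zero. Let $\mathcal N\neq\{0\}$ be the span of the eigenvectors of $H_0$ with negative eigenvalues, and let Π be the orthogonal projector onto $\mathcal N$. For $\langle H_0z,z\rangle\le0$, put

$$m(z)=\sqrt{-\langle H_0z,z\rangle/\Lambda},\qquad W=\|H_0z\| .$$

Then $W\ge\Lambda m(z)$ and $m(z)\le C\|\Pi z\|$. On $\mathcal N$ we also have $m(z)\ge\|z\|$.

Consider two sequences starting in $G$, at a step $j<l$ at which $z=x-\tilde x$ satisfies $\|z\|\le10m(z)$. By symmetry, assume that $\tilde s\le s$. We have

$$f'(x)^*-f'(\tilde x)^*=\overline{f''(\hat x)z}+O(\varepsilon\hat\kappa\|z\|).$$

Since $W\ge\Lambda\|z\|/10$, this implies $\hat\kappa\|z\|\le Cs$. Consequently,

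$$|f(x)-f(\tilde x)|\le Cs\|z\|,\qquad g-\tilde g=\overline{f''(\hat x)z}+O((\varepsilon\hat\kappa+s)\|z\|).$$

Now compare the two values of (3.8). Changing the factor $f/\sqrt{|f|}$ contributes $O(\delta\|z\|)$, and changing the first argument of Θ contributes $O(h\|z\|)$. For the second argument, we have

$$D_g\Theta(x,g)=\|g\|^{-1/2}\Big(I-\frac{\langle g,\cdot\rangle g}{2\|g\|^2}+o(1)\Big).$$

Integrating this along the segment from $\tilde g$ to $g$ and using (3.9), we get

$$z^+=\check z+O(\delta\|z\|),\qquad \check z=z-\bar\eta P(H_0z+r), \tag{4.3}$$

where

$$\bar\eta=\sqrt\rho\int_0^1\|tg+(1-t)\tilde g\|^{-1/2}dt\le C\eta,\qquad \|r\|\le2\gamma\Lambda\|z\|\le20\gamma W .$$

The real-linear operator $P$ satisfies $\|P\|\le1.1$ and $\langle P\xi,\xi\rangle\ge0.4\|\xi\|^2$ for all ξ.

As $\bar\eta=o(1)$, expansion of the quadratic form gives

$$m(\check z)^2\ge m(z)^2+\frac{3\bar\eta W^2}{4\Lambda}\ge m(z)^2+\frac34\bar\eta W m(z).$$

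Since $W\le10\hat\kappa\,m(z)$, it follows that

$$m(\check z)\ge m(z)+\tfrac13\bar\eta W,\qquad \|\check z\|\le\|z\|+2\bar\eta W .$$

In particular, $\|\check z\|/m(\check z)\le\max\{6,\|z\|/m(z)\}$. The remainder in (4.3) changes the norm and the value of $m$ by factors $1+O(\delta+\tilde\delta)$. Moreover, (4.2) and Lemma 3.3(i) give $\sum_{j<l}(\delta_j+\tilde\delta_j)\le C\varepsilon$.

Therefore, if $z_0\in\mathcal N$ and ε is small, induction shows that $\|z_j\|\le10m(z_j)$ for all $j\le l$, and that

$$\|\Pi z_l\|\ge c\|z_0\|\prod_{j<l}\big(1+\tfrac13\Lambda\bar\eta_j\big).$$

Thus, on each slice of $G$ parallel to $\mathcal N$, the Lipschitz mapping $x_0\mapsto\Pi x_l$ is injective. When the two starting points approach each other, $\bar\eta_j$ tends to $\sqrt{\rho_j/\|g_j\|}\sim\eta_j$. Hence the approximate derivative of this mapping expands all vectors by a factor of at least $c\exp(cN)$.

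The image of the mapping is bounded, so by the area formula each slice has measure at most $C\exp(-cN)$. Fubini's theorem completes the proof. ∎

Lemma 4.2 bounds the measure of a set at the time when its stay begins. To transfer this bound to the starting points we need (4.1), which involves the very losses that we want to control. The circle can be closed because a stay with parameter $N$ has exponentially small measure, while it adds only $o(N)$ to the loss.

**Proposition 4.1** *For almost every point of a sheet, $\sup_kL_k<\infty$.*

*Proof.* Take ε from Lemma 4.2, small enough that the Lipschitz constant of κ is at most $1/\varepsilon$. Divide each sequence into blocks. Set $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ for which

$$\|x_k-x_{k_i}\|>\tfrac\varepsilon3\kappa_{k_i}\qquad\text{or}\qquad |f(x_k)-f(x_{k_i})|>\tfrac\varepsilon3\rho_{k_i}. \tag{4.14}$$

Such an index exists because $f(x_k)\to0$. Put $N_i=\kappa_{k_i}\sum_{k_i\le j<k_{i+1}}\eta_j$. Within the block we have $\kappa_j\le2\kappa_{k_i}$, so (3.7) gives

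$$L_{k_{i+1}}-L_{k_i}\le C\rho_{k_i}^\alpha\kappa_{k_i}N_i . \tag{4.15}$$

Over the blocks ended by the first condition in (4.14), the sum of $\kappa_{k_i}$ is finite, because the sequence has finite length. In each of the other blocks, ρ decreases by a fixed factor, by Lemma 3.3(i). Hence

$$\sum_i\kappa_{k_i}\rho_{k_i}^\alpha\big(1+\log(1/\rho_{k_i})\big)<\infty . \tag{4.16}$$

Fix a large constant $K$. For an integer $n\ge1$, let $G_n$ be the set of starting points in the sheet for which some block satisfies

$$L_{k_i}\le n,\qquad \rho_{k_i}\ge\exp(-n),\qquad N_i\ge Kn .$$

Such a block has $\kappa_{k_i}\ge\rho_{k_i}$. Otherwise it would consist of one step, since $h/\rho=1/\eta$ is large, and we would have $N_i\le1$. Also, $\rho_j\ge\exp(-n)/2$ for all $j<k_{i+1}$. By (3.11), this gives $k_{i+1}\le2\exp(n)$.

Cover the projection of $V$ by cubes of diameter $\varepsilon\exp(-n)/3$. Group the points of $G_n$ according to the pair $(k_i,k_{i+1})$ and the cube containing $x_{k_i}$. There are at most $\exp(Cn)$ groups.

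The image of a group under $T^{k_i}$ is a sheet. It satisfies (4.2) with any of its points as $\hat x$, with $l=k_{i+1}-k_i-1$, and with $N=(Kn-1)/2$. Its measure is therefore at most $C\exp(-cKn)$. On the group itself, (4.1) and $\tau\ge c\rho^{3/2}$ give $\mathcal J_{k_i}\ge\exp(-Cn)$. By the area formula,

$$|G_n|\le\exp(Cn-cKn)\le\exp(-n),$$

provided $K$ is large enough.

By the Borel–Cantelli lemma, almost every starting point belongs to only finitely many $G_n$. For such a point, take $n$ to be the smallest integer not less than $L_{k_i}+\log(1/\rho_{k_i})$. This integer tends to infinity with $i$, so for all large $i$,

$$N_i\le K\big(1+L_{k_i}+\log(1/\rho_{k_i})\big).$$

Substitution into (4.15) gives

$$1+L_{k_{i+1}}\le(1+L_{k_i})\Big(1+C\kappa_{k_i}\rho_{k_i}^\alpha\big(1+\log(1/\rho_{k_i})\big)\Big).$$

By (4.16), the product of the last factors converges. ∎

## 5 Quadratic convergence from almost every starting point

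The last ingredient is the Poincaré–Lelong formula [14]. For a holomorphic function $f\not\equiv0$ on a ball in $\mathbb C^d$, it states that $\Delta\log|f|=2\pi\nu$ in the sense of distributions. Here ν is the $(2d-2)$-dimensional area measure on $f^{-1}(0)$, counted with multiplicity.

**Theorem 5.1** *Let $\Phi:\mathbb C^p\to\mathbb C^q$ be holomorphic near a solution $\bar u$ of (1.1), with $\operatorname{rank}\Phi'(\bar u)\ge q-1$. Let the parameter in (1.2) be any constant $\sigma>0$. Then the iterates converge to a solution from every starting point close enough to $\bar u$, and the following are equivalent:*

*(a) Noncritical solutions are dense in $U$ in some neighborhood of $\bar u$.*

*(b) For almost every starting point in some neighborhood of $\bar u$, the limit is a noncritical solution.*

*(c) For almost every starting point in some neighborhood of $\bar u$, the rate of convergence is quadratic.*

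*If (a) fails, every neighborhood of $\bar u$ contains a set of starting points of positive measure from which convergence is not even R-linear.*

*Proof.* Convergence is Proposition 2.1. By [1, Theorem 2.2], a sequence of iterates with a noncritical limit converges quadratically. Thus (b) implies (c).

If the rank is $q$, or if it is $q-1$ and $f\equiv0$, then all solutions near $\bar u$ are noncritical, and (a)–(c) hold. We may therefore work under the assumptions of Section 3.

In that setting, the critical solutions are exactly the singular ones. Indeed, surjectivity of Φ′ implies (1.3). Conversely, let $f(x^*)=0$ and $f'(x^*)=0$. Take a direction on which the leading homogeneous term of $f$ at $x^*$ does not vanish. Along it, the distance to $f^{-1}(0)$ is comparable to $\|x-x^*\|$, whereas $f(x)=O(\|x-x^*\|^2)$. Hence (1.3) fails along the points $(x,y(x))$.

Assume (a). The analytic set $Z=\{f=0,\ f'=0\}$ is then nowhere dense in $f^{-1}(0)$, so $\nu(Z)=0$. By Lemmas 3.1 and 3.2, to prove (b) it suffices to show that $\mathcal A$ is null.

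Suppose that it is not. By Fubini's theorem and Proposition 4.1, there is a sheet $G$ of positive measure on which the sums $L_k$ are uniformly bounded. Restricting $G$ to a sufficiently small ball, we may assume that $h$ and $s$ are nearly constant on it, and that the oscillation of ρ on it is less than $hs/4$.

The projections of the sheets $T^k(G)$ are then pairwise disjoint. To see this, take $u,\tilde u\in G$ and $j\ge1$. One step decreases ρ by $(1+o(1))hs$, so $\rho(\tilde x_j)\le\rho(x)-hs/4$. Since $\|f'\|\le2s$ on $B(x,h)$, we get $\|x-\tilde x_j\|\ge h/10$. By Lemma 3.3(iii), $u$ and $T^j(\tilde u)$ are transversal. By Lemma 3.3(ii), $T^k(u)$ and $T^{k+j}(\tilde u)$ have different $x$-coordinates for all $k$.

The limits of all these sequences project into a compact subset of $Z$. Let $\psi\ge0$ be a smooth compactly supported function equal to 1 near that subset. For $R>0$,

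$$\Delta\log(\rho^2+R^2)=\frac{4R^2s^2}{(\rho^2+R^2)^2}.$$

Use the disjointness, the bound (4.1), and the relation $\tau s^2\sim\delta\rho^2$. They give

$$\int\psi\,\Delta\log(\rho^2+R^2)\,dx\ \ge\ c\int_G\sum_k\psi(x_k)\frac{R^2\rho_k^2}{(\rho_k^2+R^2)^2}\,\delta_k\,dx_0, \tag{5.1}$$

where $c>0$ depends on $G$ but not on ψ or $R$.

For each starting point and all small $R$, the iterates with $R\le\rho_k\le2R$ satisfy $\psi(x_k)=1$. By Lemma 3.3(i), their values $\delta_k$ add up to at least $(\log2)/2$. Let $R\to0$ in (5.1), using Fatou's lemma on the right and the Poincaré–Lelong formula on the left. We obtain

$$4\pi\int\psi\,d\nu\ge c|G| .$$

Since $\nu(Z)=0$, the function ψ can be chosen to make the left-hand side arbitrarily small. This contradiction proves (b).

Finally, suppose that (a) fails. Arbitrarily close to $\bar u$ there is a solution near which all solutions are singular. By Proposition 2.1 applied at that solution, an open set of starting points produces singular limits. By Lemma 3.2, almost all of these sequences enter $\mathcal A$. There $\rho_{k+1}/\rho_k\to1$, while $\rho_k\le C\|u^k-u^*\|$ for the limit $u^*$. Convergence is therefore not R-linear, and (c) fails. ∎

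For $q=1$ the rank condition is void, and for $\Phi\not\equiv0$, condition (a) says that the germ of Φ has no repeated factor. For larger $q$, the theorem still restricts the possible limits when the rank at $\bar u$ is arbitrary.

**Corollary 5.1** *Let Φ be holomorphic near a solution $\bar u$, let condition (a) hold, and let $\sigma>0$ be constant. For almost every starting point near $\bar u$, either the method converges quadratically to a noncritical solution, or Φ′ has rank at most $q-2$ at the limit.*

*Proof.* Suppose that $V$ contains a critical solution of corank one, since otherwise there is nothing to prove. Lemma 3.1, applied at that solution, shows that $\det DT\not\equiv0$ on the connected set $V\setminus U$. Hence preimages in $V$ of null sets under $T$ are null.

Cover the critical solutions of corank one by countably many neighborhoods in which Theorem 5.1(b) holds. A sequence converging to one of these solutions enters one of the corresponding exceptional null sets. ∎

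The next corollary applies, for example, to determinants, resultants and discriminants, whose zero sets are highly singular.

**Corollary 5.2** *Let Φ be a square-free homogeneous polynomial on $\mathbb C^p$ of degree $n\ge2$, and let $\sigma>0$ be constant. The method converges to a zero of Φ from every starting point in $\mathbb C^p$, and converges quadratically from almost every starting point.*

*Proof.* Take $\sigma=1$. Off $U$, the step is $v=-t\,\Phi\Phi'^*$ with $t=1/(\|\Phi'\|^2+\lambda)$. Euler's identity gives

$$\|u+v\|^2\le\|u\|^2-(2n-1)t|\Phi(u)|^2 .$$

The iterates are thus bounded, $t$ is bounded away from zero, and $\Phi(u^k)\to0$. Proposition 2.1, applied at a cluster point, gives convergence.

By Euler's identity again, $\Phi'\ne0$ on the connected set $\mathbb C^p\setminus U$, so $T$ is real analytic there. By Lemma 3.1 at the origin, $\det DT\not\equiv0$. The covering argument of Corollary 5.1 now applies. ∎

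Our first example shows that Theorem 5.1 does not extend to the parameter rules of [1, Theorem 4.2]. It is built on the well-known attracting cycle of Newton's method for a cubic polynomial; see [15].

**Example 5.1** Fix $\chi>0$, and let $0\le\sigma(u)\le\chi|\Phi(u)|$ near the origin. This includes the rules $\sigma=\chi|\Phi|^\theta$ with $\theta\ge1$. It also includes $\sigma=0$, for which we take the minimum-norm step. On $\mathbb C^2$, consider

$$\Phi(x,y)=K(y^3-2x^4y+2x^6)=Kx^6Q(z),\qquad Q(z)=z^3-2z+2,\quad z=y/x^2,$$

where $K>0$ is large. The roots of $Q$ are simple. Hence $U$ consists of three parabolas, and the origin is the only critical solution.

The Newton mapping $z\mapsto z-Q(z)/Q'(z)$ interchanges 0 and 1, and its derivative vanishes at 0. There are therefore arbitrarily small open discs $D_0\ni0$ and $D_1\ni1$ such that it maps the closure of each into the other.

The step is $v=-t\,\Phi\Phi'^*/\|\Phi'\|^2$, where $t=\|\Phi'\|^2/(\|\Phi'\|^2+\sigma\|v\|)$. For $z\in D_0\cup D_1$ and small $x\neq0$, we have $\|v\|=O(|x|^2)$ and $1-t=O(\chi/K)$. A direct computation gives

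$$z^+=z-\frac{Q(z)}{Q'(z)}+O(\chi/K+|x|^2),\qquad \frac{x^+}{x}=1-t|x|^2\,\frac{Q(z)\overline{(12-8z)}}{|Q'(z)|^2}+O(|x|^4).$$

The last fraction equals 6 at $z=0$, and 4 at $z=1$. Hence, for large $K$ and small ε, the open set

$$\{(x,y)\mid 0<|x|<\varepsilon,\ \ y/x^2\in D_0\cup D_1\}$$

is invariant. From every point of this set, the iterates converge to the origin, with $|x_k|$ of exact order $k^{-1/2}$. With a constant $\sigma>0$, by contrast, Theorem 5.1 gives quadratic convergence from almost every point near the origin.

The second example shows that the complex structure cannot be dropped either.

**Example 5.2** Let $\Phi(x,y)=x^3+y^2$ on $\mathbb R^2$, with $\sigma=1$. The origin is the only critical solution, and the noncritical ones are dense in $U$. Off $U$, the iteration is

$$x^+=x(1-3\omega x),\qquad y^+=y(1-2\omega),\qquad \omega=w/\lambda,$$

where $\omega=o(1)$ by (2.2). If $x_0>0$ and the starting point is near the origin, then $x_k>0$ for all $k$. The only solution with $x\ge0$ is the origin. Hence a whole half-neighborhood converges to this critical solution, and it does so sublinearly, because $\omega_k\to0$. For the same equation on $\mathbb C^2$, the starting points near the origin that converge to it form a null set.

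We leave open whether Theorem 5.1 holds for underdetermined holomorphic systems with a higher corank, when the nonsingular solutions are dense. In that case the reduced mapping $f$ is vector-valued and $\log\|f\|$ need not be harmonic, so the trace computation in Lemma 4.1 no longer applies.

## References

[1] A.F. Izmailov and M.V. Solodov. Local convergence of Newton-type methods with cubic regularization for constrained nonlinear equations. Preprint, July 2026.

[2] N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. In: Topics in Numerical Analysis, Computing Supplementa 15, Springer, Vienna, 2001, pp. 239–249.

[3] A. Fischer, A.F. Izmailov, and M.V. Solodov. The Levenberg–Marquardt method: an overview of modern convergence theories and more. Comput. Optim. Appl. 89 (2024), 33–67.

[4] A. Griewank. Starlike domains of convergence for Newton's method at singularities. Numer. Math. 35 (1980), 95–111.

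[5] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Critical solutions of nonlinear equations: Local attraction for Newton-type methods. Math. Program. 167 (2018), 355–379.

[6] M. Ahookhosh, F.J. Aragón Artacho, R.M.T. Fleming, and P.T. Vuong. Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity. Adv. Comput. Math. 45 (2019), 2771–2806.

[7] Z. Zeng. A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180, 2021.

[8] J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. Math. Oper. Res. 41 (2016), 442–465.

[9] E. Pauwels. The value function approach to convergence analysis in composite optimization. Oper. Res. Lett. 44 (2016), 790–795.

[10] M. Harada and K. Kaveh. Integrable systems, toric degenerations and Okounkov bodies. Invent. Math. 202 (2015), 927–985.

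[11] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. Math. Program. 176 (2019), 311–337.

[12] C. Jin, R. Ge, P. Netrapalli, S.M. Kakade, and M.I. Jordan. How to escape saddle points efficiently. Proc. Mach. Learn. Res. 70 (2017), 1724–1732.

[13] J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. 17 (2007), 1205–1223.

[14] E.M. Chirka. Complex Analytic Sets. Kluwer, Dordrecht, 1989.

[15] S. Smale. On the efficiency of algorithms of analysis. Bull. Amer. Math. Soc. 13 (1985), 87–121.
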